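\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bx}{\hfill$\Box$}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\ic}{\mathit{ic}}
\newcommand{\DFOP}{\mathit{DFOP}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\val}{\mathit{val}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\lca}{\mathit{lca}}
\newcommand{\E}{\mathbf{E}}
\newcounter{lemA}
\newenvironment{lemmaA}{\par\medskip\refstepcounter{lemA}\noindent{\bf Lemma A.\arabic{lemA}.}}{\bx\par\smallskip}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf #1:}}{\bx\par\medskip}

\title{Near-Optimal Approximation of Numerical Database Fixes Under Self-Join-Free Local Denials of Bounded Join Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An inconsistent database can be fixed by changing numerical values, at a cost equal to the sum of the squared changes. Bertossi, Bravo, Franconi and Lopatenko proved that, for local denial constraints, finding a cheapest fix is {\em MAXSNP}-hard, and can be approximated within a constant that grows with the number of atoms in a denial. We study how the best constant depends on the denial. We associate with a denial a combinatorial parameter $r$, its nest value. For every self-join-free local denial, with arbitrary primary keys and join arity $a$, we give a polynomial time approximation within $2r(4\log_2 2r)^{a-1}$. Under the Unique Games Conjecture, every factor below $r$ is {\em NP}-hard. Thus, for bounded join arity, the best factor is determined up to a polylogarithm of itself, however many atoms the denial has. If the atoms with compared fixable attributes form a nest, the factor $r$ is attained, for any arity. The general algorithm extends to all sets of local denials, self-joins included, with an extra factor that counts how often one attribute is compared.
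\end{abstract}

\section{Introduction}

Integrity constraints describe the states that a database is allowed to take. When numerical data violate them, it is often better to correct some numbers than to discard whole tuples. Bertossi, Bravo, Franconi and Lopatenko \cite{BBFL} formalized this with {\em least squares fixes}, which are the consistent instances closest to the given one. For {\em local} denial constraints they showed that the optimization problem, $\DFOP$, is {\em MAXSNP}-hard. They also approximated it within $m\cdot|{\cal F}|\cdot|\IC|$, where $m$ is the largest number of database atoms in a denial, $\cal F$ is the set of fixable attributes, and $\IC$ is the set of denials.

These results do not say which factor is achievable for a given constraint. The answer depends on the way the tables are joined.

\begin{example}\label{ex:ship}
A shipment is not acceptable if its sender, carrier and receiver are all rated below $5$. Ratings can be changed, and the other attributes are keys. For this rule the best possible factor is $3/2$ \cite{Lov,GSS}. Suppose now that a carrier is judged by its own drivers, trucks and depots:
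\[
\begin{array}{l}
\neg\big(\mathit{Ship}(s,c,e),\ \mathit{Sender}(s,u_1),\ \mathit{Receiver}(e,u_2),\ \mathit{Crew}(c,d,t,h),\\
\quad \mathit{Driver}(c,d,u_3),\ \mathit{Truck}(c,t,u_4),\ \mathit{Depot}(c,h,u_5),\ u_1<5,\ldots,u_5<5\big).
\end{array}
\]
The general bound of \cite{Lov} gives $5/2$. We will see that the best possible factor is $7/4$. Both optimality claims assume the Unique Games Conjecture (UGC) and $P\neq\mathit{NP}$. \bx
\end{example}

The constant of \cite{BBFL} can be lowered with general covering algorithms. The one in \cite{KY} gives the largest number of compared fixable variables in a denial. For one denial without self-joins, the violations form a partite hypergraph, and Lov\'asz's rounding \cite{Lov} gives $m/2$. Under UGC, his rounding is optimal for arbitrary partite hypergraphs \cite{GSS}, but a given denial need not be able to express those.

For one self-join-free denial, $\DFOP$ is a weighted form of the {\em resilience} problem for conjunctive queries. Its polynomial and {\em NP}-hard cases are separated by {\em triads} \cite{FGIM,MG}. Its approximability for individual queries is raised as an open question in \cite{FGIM,Hu}.

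We address this question with the {\em nest value} $r$ of a denial. A triad is a nest of value $3/2$. General nests have more branches, and each branch can be a nest again. We also use the {\em join arity} $a$, the largest number of join variables determined, through the keys, by an atom with a compared fixable attribute. For every self-join-free local denial we prove, assuming UGC and $P\ne\mathit{NP}$ for the first inequality, that
\[
r\ \le\ \mbox{best polynomial time factor}\ \le\ 2r\,(4\log_2 2r)^{a-1}.
\]
The number of atoms does not appear. When the atoms with compared fixable attributes form a nest, we attain $r$ itself. For arbitrary sets of local denials, the largest of these upper bounds remains valid after multiplication by the maximum number of atoms that compare one fixable attribute. The two bounds do not meet in general, and the lower bound is only for single self-join-free denials. A proof of UGC has been announced in \cite{UGT}. We keep it as an explicit hypothesis.

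Section \ref{sec:prel} fixes the terminology, and Section \ref{sec:nests} introduces nests. Sections \ref{sec:hard} and \ref{sec:approx} contain the lower and upper bounds. Section \ref{sec:exact} treats the case in which we know the exact factor. Section \ref{sec:concl} discusses open problems and related work. All proofs are in Appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

We use the framework of \cite{BBFL}. Attributes are {\em rigid} or {\em fixable}. The domain contains $\mathbb Z$, and fixable attributes take integer values. Each relation has a primary key made of rigid attributes, and all instances satisfy the keys. A {\em fix} of an instance $D$ is an instance $D'$ that satisfies $\IC$ and differs from $D$ only in fixable values. The distance $\Delta(D,D')$ is the sum of the squared changes. An approximation within $c$ for $\DFOP(\IC)$ returns a fix whose distance is at most $c$ times the minimum. The constraints are fixed, $D$ is the input, and numbers are written in binary.

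A {\em denial} is the universally quantified negation of a conjunction of database atoms and comparisons $x<c$ or $x>c$ with constants. We eliminate equalities between variables by substitution, and allow constants in rigid positions. From now on, ``atom'' means database atom. A set $\IC$ of denials is {\em local} if:
\begin{itemize}
\item[(a)] a variable in a fixable position occupies no other position in an atom;
\item[(b)] every denial compares some such variable;
\item[(c)] no attribute holds variables that are compared in opposite directions.
\end{itemize}
A denial is {\em self-join-free} if its atoms use different relations. An atom is {\em active} if one of its fixable variables is compared.

A {\em match} $\mu$ is a valuation that makes the conjunction true in $D$, and $\mu(A)$ is the tuple it assigns to atom $A$. For active $A$, the {\em cost} $\kappa(t)$ of $t=\mu(A)$ is the least squared change of a fixable value of $t$ that falsifies a comparison of $A$. A {\em cover} is a set of such tuples that meets every match.

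\begin{proposition}\label{prop:cover}\em
For a self-join-free local denial, the minimum distance to a fix equals the minimum cost of a cover. A cover can be turned in polynomial time into a fix whose distance is at most its cost. \bx
\end{proposition}

A {\em unique game} is a bipartite graph without isolated vertices, with a permutation $\pi_e$ of $[L]=\{1,\ldots,L\}$ on each edge $e=(u,v)$. Its {\em value} is the largest fraction of edges on which a labelling $\lambda$ satisfies $\lambda(v)=\pi_e(\lambda(u))$. UGC \cite{Khot} states that for each $\zeta>0$ there is an $L$ for which it is {\em NP}-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

\section{The Nest Value of a Denial}\label{sec:nests}

A set $Y$ of rigid variables is {\em closed} if, whenever it contains the key variables of an atom, it contains all rigid variables of that atom. Let $\cl(A)$ be the least closed set containing the rigid variables of $A$. For a non-empty set $S$ of atoms, $Z(S):=\bigcap_{A\in S}\cl(A)$ is also closed.

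The graph $G_Y$ has all the atoms as vertices, two being adjacent if they share a variable outside $Y$. We write $G_A$ for $G_{\cl(A)}$. Notice that $A$ is isolated in $G_A$.

\begin{lemma}\label{lem:basic}\em
(a) Matches with the same tuple at $A$ agree on $\cl(A)$.\\
(b) If two matches agree on $Y$, then following one on some components of $G_Y$ and the other on the rest gives a match.\\
(c) If $Y$ is closed and a component $C$ of $G_Y$ does not contain atom $B$, then $C$ lies within one component of $G_B$.\\
(d) Suppose that, for every $A\in S$, the component of an atom $B$ in $G_A$ avoids $S$. Then it is the same for all $A\in S$, and it is a component of $G_{Z(S)}$. \bx
\end{lemma}

\begin{definition}\em
A {\em nest} is a rooted tree whose inner nodes have at least two children, and whose leaves are distinct active atoms, such that for all distinct leaves $A,B,C$:
\[
B \mbox{ and } C \mbox{ are connected in } G_A \iff \lca(A,B)=\lca(A,C).
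\]
Here $\lca$ is the lowest common ancestor. A leaf has value $1$. A node $v$ whose children have values $g_1,\ldots,g_k$ has value
\[
\val(v):=\max\{g_1,\ldots,g_k,\ (g_1+\cdots+g_k)/2\}.
\]
The value of a nest is that of its root. For a non-empty set $S$ of active atoms, $r(S)$ is the largest value of a nest with leaves in $S$. The {\em nest value} $r$ of the denial is $r(S)$ for the set $S$ of all active atoms. \bx
\end{definition}

\begin{definition}\em
(a) A set of active atoms is {\em asteroidal} if, for each member $A$, the other members lie in one component of $G_A$. The largest size of such a set is the {\em asteroidal number} $\alpha$.
(b) A {\em join variable} is one that occurs in at least two atoms. The {\em join arity} $a$ is the least positive integer such that $\cl(A)$ has at most $a$ join variables for every active $A$. \bx
\end{definition}

An asteroidal set is the set of leaves of a nest of height at most one, so $r\ge\alpha/2$. If each key consists of all rigid attributes of its relation, then $a$ is at most the largest arity of a relation.

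\begin{example}
(example \ref{ex:ship} continued) Here $a=2$ and $\alpha=3$. The five active atoms are the leaves of a nest. The children of its root are {\it Sender}, {\it Receiver}, and a node with children {\it Driver}, {\it Truck} and {\it Depot}. Its value is $(1+1+3/2)/2=7/4$. \bx
\end{example}

\section{Hardness of Approximation}\label{sec:hard}

\begin{theorem}\label{thm:hard}\em
Assume UGC. For every self-join-free local denial $\ic$ with nest value $r>1$, approximating $\DFOP(\{\ic\})$ within any constant smaller than $r$ is {\em NP}-hard. \bx
\end{theorem}

The proof builds one gap instance for each inner node of a nest and multiplies them. A denial need not have an atom that joins all the branches of a node, so an arbitrary hypergraph cannot be stored in the database. We use instances of the following special form.

\begin{definition}\em
A {\em $k$-complex} $\cal K$ consists of finite sets $X_1,\ldots,X_k$ and, for each $j$, a subset of $\prod_{i\ne j}X_i$, whose elements are the {\em faces of type $j$}. Faces have positive weights. A {\em simplex} is a point $z\in\prod_iX_i$ such that, for every $j$, the tuple $z_{-j}$ obtained by omitting $z_j$ is a face of type $j$. A {\em cover} contains a face of every simplex. Its minimum weight is $\opt({\cal K})$. We write $\opt({\cal K};\bar g)$ for this minimum after the weights of each type $j$ have been multiplied by $g_j$. \bx
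\end{definition}

\begin{proposition}\label{prop:complex}\em
Let $g_1,\ldots,g_k\ge1$ be rationals, each smaller than $g:=\frac12\sum_jg_j$, and let $\varepsilon>0$. There is $\zeta>0$ such that, for every fixed $L$, a unique game can be mapped in polynomial time to a $k$-complex $\cal K$ with these properties: (a) if the game has value at least $1-\zeta$, then $\opt({\cal K})\le1+\varepsilon$; (b) if it has value at most $\zeta$, then $\opt({\cal K};\bar g)\ge(1-\varepsilon)g$. \bx
\end{proposition}

The multipliers $g_j$ stand for the gaps already obtained at the children.

\section{Approximation Independent of the Number of Atoms}\label{sec:approx}

Until Section \ref{sec:sets} we consider one self-join-free local denial. We add to it a dummy atom without variables, whose relation has one tuple.

\subsection{Covering by intervals}

Given lengths $x_t\ge0$ for the tuples, put $\ell_S(\mu):=\sum_{A\in S}x_{\mu(A)}$. The linear relaxation of the cover problem minimizes $\sum_t\kappa(t)x_t$ subject to $\ell_S(\mu)\ge1$ for all matches, where $S$ is the set of active atoms. We round it by placing an interval of length $x_t$ on the real line for each tuple, and selecting the intervals that contain a random point.

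\begin{definition}\em
A set $S$ of active atoms is {\em $c$-coverable} if a polynomial time algorithm does the following. It receives an instance, lengths $x_t$, an atom $p\notin S$, and demands $\sigma(t)\ge0$ for the tuples of $p$, such that $\ell_S(\mu)\ge c\,\sigma(\mu(p))$ for all matches $\mu$. It returns closed intervals $J_t$ of length $x_t$, for the tuples of the atoms in $S$, such that
\[
(0,\sigma(\mu(p))]\subseteq\textstyle\bigcup_{A\in S}J_{\mu(A)}\quad\mbox{for all matches }\mu.
\]
\bx
\end{definition}

A single atom is $1$-coverable, with $J_t=[0,x_t]$.

\subsection{Chains of atoms}

Fix $S$ and $p$. Let $S_1,\ldots,S_n$ be the non-empty intersections of $S$ with the components of $G_{Z(S)}$. If the component of $p$ meets $S$, we list it last and put $q_n:=p$. For every other $i$, let $q_i$ be any atom of $S_i$. For $A\in S_i\smallsetminus\{q_i\}$, define
\[
R(A):=S_1\cup\cdots\cup S_{i-1}\cup\{B\in S_i\mid B\mbox{ is not connected to }q_i\mbox{ in }G_A\}.
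\]
If $q_i\in S_i$, put $R(q_i):=S_1\cup\cdots\cup S_i$. Write $B\preceq A$ for $B\in R(A)$.

As the next lemma shows, this is a preorder. We call its equivalence classes simply {\em classes}, and extend $R$ and $\preceq$ to them. A {\em piece} of a class $K$ is a component of $G_{Z(K)}$ that meets $R(K)$. A piece of $K$ is {\em free} if it avoids $K$.

\begin{lemma}\label{lem:order}\em
The relation $\preceq$ is a preorder, and for all classes $K,K'$:\\
(a) A piece of $K$ contains neither $p$ nor an atom of $S\smallsetminus R(K)$.\\
(b) If $|K|\ge2$, then $Z(K)$ has more join variables than $Z(S)$.\\
(c) If $K\not\preceq K'$, then a piece of $K$ that meets $R(K')$ and avoids $K'$ is a free piece of both $K$ and $K'$.\\
(d) If $K_1,\ldots,K_h$ are pairwise incomparable classes, then $h\le\alpha$ and $\sum_ir(K_i)\le2r(S)$. \bx
\end{lemma}

The main step is that a chain of classes, however long, costs no more than its worst member.

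\begin{proposition}\label{prop:chains}\em
Suppose that, for each $p\notin S$, the classes can be partitioned into chains with positive rational weights of sum at most $c$, such that every class in a chain of weight $w$ is $w$-coverable. Then $S$ is $c$-coverable. \bx
\end{proposition}

Lemma \ref{lem:order}(d) and Dilworth's theorem bound the weight of the chains. Lemma \ref{lem:order}(b) bounds the depth of the recursion.

\begin{theorem}\label{thm:alg}\em
For every self-join-free local denial $\ic$, $\DFOP(\{\ic\})$ can be approximated in deterministic polynomial time within
\[
c(\ic):=\min\{\alpha^a,\ 2r(4\log_22r)^{a-1}\}.
\]
\bx
\end{theorem}

\begin{example}
Take $3n$ active atoms that form a chain of triangles. The rigid variables of the atoms in the $i$-th triangle are $(y_{i-1},y_i)$, $(y_{i-1},u_i)$ and $(u_i,y_i)$, and these pairs are the keys. Each atom of that triangle separates the earlier triangles from the later ones. An asteroidal set therefore meets at most two triangles, so $\alpha\le6$. Since $a=2$, we get $c(\ic)\le36$ for all $n$, in place of $3n/2$. \bx
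\end{example}

\begin{corollary}\label{cor:bounded}\em
Assume UGC and $P\ne\mathit{NP}$. A family of self-join-free local denials of bounded join arity has a polynomial time approximation factor common to all its members iff its asteroidal numbers are bounded. \bx
\end{corollary}

This follows from Theorems \ref{thm:hard} and \ref{thm:alg}, because $r\ge\alpha/2$ and $c(\ic)\le\alpha^a$. The running time may depend on the member.

\subsection{Arbitrary sets of local denials}\label{sec:sets}

The definitions of $r$, $\alpha$, $a$ and $c(\ic)$ refer only to atoms, so they also apply with self-joins. Let $\occ(\IC)$ be the maximum, over the fixable attributes, of the number of atoms in $\IC$ in which the attribute holds a compared variable.

\begin{theorem}\label{thm:sets}\em
For every set $\IC$ of local denials, $\DFOP(\IC)$ can be approximated in deterministic polynomial time within $\occ(\IC)\cdot\max_{\ic\in\IC}c(\ic)$. \bx
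\end{theorem}

A linear dependence on $\occ(\IC)$ is unavoidable under UGC. Deleting vertices of an acyclic digraph so that no path with $k$ vertices remains is expressed by a denial with $\alpha=2$, $a=1$ and $\occ=k$, and it is hard to approximate within $k-\varepsilon$ \cite{Sve}. For short denials the factors of \cite{KY,Lov} may be smaller than ours. One can run those algorithms too and keep the best fix.

\section{Nested Denials}\label{sec:exact}

\begin{theorem}\label{thm:exact}\em
Let $\ic$ be a self-join-free local denial whose active atoms are the leaves of a nest $T$. Then $\DFOP(\{\ic\})$ can be approximated in deterministic polynomial time within $\val(T)$. Under UGC, approximation within any constant $c$ with $1\le c<\val(T)$ is {\em NP}-hard. \bx
\end{theorem}

\begin{example}
Take the complete $k$-ary tree of height $h$, with $k\ge3$, and a rigid variable for each node other than the root. Each node gets an atom containing the variables on its path from the root. The atom of an inner node also contains the variables of its children. The atom of a leaf also contains a compared fixable variable. Keys consist of all rigid attributes.

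The tree is then a nest, $\alpha=k$, and $a=h$. By Theorem \ref{thm:exact}, the best factor is $(\alpha/2)^a$, assuming UGC and $P\ne\mathit{NP}$. So the bound $\alpha^a$ is off by at most $2^a$ in the worst case. The case $k=3$ shows that Corollary \ref{cor:bounded} fails without the bound on the join arity. \bx
\end{example}

\section{Conclusions}\label{sec:concl}

Under UGC, and for bounded join arity, the nest value determines up to a polylogarithmic factor how well a self-join-free local denial can be fixed. We do not know whether that factor can be made constant. The exact factor for every self-join-free denial, and comparable lower bounds for each set of denials with self-joins, are not obtained here.

As for related work, efficient versions of the set cover approach of \cite{BBFL} appear in \cite{LB}. Asteroidal sets come from graph theory (cf.\ \cite{LMW}). Closing atoms under dependencies, and spreading one coordinate over a connected part of a query, are ideas from the treatment of triads in \cite{FGIM}. Selecting intervals by a random point is the classical rounding for minimum cuts. The thresholds in Theorem \ref{thm:exact} follow \cite{Lov,AHK}, and their existence is a known case of joint mixability \cite{WW}.

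Our hypergraph gadget combines the gap example of \cite{AHK}, also used in \cite{GSS}, with the biased long code analysis of \cite{DS,KR}. The lack of hardness techniques for covering simplices by faces was pointed out in \cite{GS}. Our passage to complexes is in the spirit of the partite construction \cite{NR}. Its analysis uses the dual functions and dense models of \cite{GT,Gow,TTV}.

\appendix
\section{Appendix}
\subsection{Proofs}\label{sec:proofs}

We begin with the algorithms and then turn to the lower bound. Symbols introduced inside a proof are local to it.

\begin{pf}{Proof of Proposition \ref{prop:cover}}
Rigid values do not change, and joins use only rigid values. So in every match a fix must make some tuple $t$ falsify a comparison, which costs at least $\kappa(t)$. These tuples form a cover. Conversely, make the cheapest such change in each tuple of a cover. As there are no self-joins, a changed tuple belongs to no match afterwards. Hence no match remains.
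\end{pf}

\begin{pf}{Proof of Lemma \ref{lem:basic}}
(a) By the keys, the set of rigid variables on which two matches agree is closed.

(b) Different components share only variables of $Y$, and each comparison has one variable.

(c) Let $X$ be the set of rigid variables that occur in $C$ and lie outside $Y$. An atom with a variable in $X$ belongs to $C$. Since $Y$ is closed, that atom has a key variable outside $Y$, hence in $X$. So the complement of $X$ is closed. It contains the rigid variables of $B$, and therefore $\cl(B)\cap X=\emptyset$. Thus the edges of $G_Y$ inside $C$ are edges of $G_B$.

(d) By (c), each of these components is contained in each of the others. A variable shared between the common component and another atom lies in $\cl(A)$ for every $A\in S$, hence in $Z(S)$.
\end{pf}

\begin{pf}{Proof of Lemma \ref{lem:order}}
Reflexivity holds because $A$ is isolated in $G_A$. For transitivity, the only case to check is $B\preceq A$ with $A,B\in S_i\smallsetminus\{q_i\}$. The component of $q_i$ in $G_A$ avoids $B$. By Lemma \ref{lem:basic}(c), it lies within the component of $q_i$ in $G_B$. So $R(B)\subseteq R(A)$. Also, if $q_i\in S_i$, then $\{q_i\}$ is a class.

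(a), (b) The components of $G_{Z(K)}$ refine those of $G_{Z(S)}$. This proves (a) for $K=\{q_i\}$. Otherwise $K\subseteq S_i\smallsetminus\{q_i\}$. By Lemma \ref{lem:basic}(d), the component $Q$ of $q_i$ in $G_A$ is the same for all $A\in K$, and is a component of $G_{Z(K)}$. We have $Q\cap S=S_i\smallsetminus R(K)$, and $p\in Q$ if $q_i=p$. This gives (a). In $G_{Z(S)}$ the atom $q_i$ is connected to $K$, whereas in $G_{Z(K)}$ it is not. This gives (b).

(c) Let $C$ be the piece. By Lemma \ref{lem:basic}(c), it lies within one component of $G_B$ for $B\in K'$, hence within a piece $C'$ of $K'$. As $K\cap R(K')=\emptyset$, part (a) shows that $C'$ avoids $K$. The same argument now places $C'$ within one component of $G_{Z(K)}$. So $C=C'$.

(d) We may assume $h\ge2$. The classes then lie in one set $S_i\smallsetminus\{q_i\}$. For $A\in K_j$, the component of $q_i$ in $G_A$ contains all the other $h-1$ classes and avoids $K_j$. So if we choose a nest in each class and attach these nests to a new root, we get a nest. Choosing single atoms gives $h\le\alpha$. Choosing nests of largest value gives the second inequality.
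\end{pf}

\begin{pf}{Proof of Proposition \ref{prop:chains}}
Discard the tuples that belong to no match. For a class $K$, let $w_K$ be the weight of its chain, and put $K^-:=R(K)\smallsetminus K$.

\smallskip\noindent{\em (A) Deadlines.}
Going upwards in $\preceq$, we define numbers $\tau_K(\mu)\ge0$ that depend only on the values of $\mu$ on $Z(K)$. For $B\in K$ put $\tau_B:=\tau_K$. By Lemma \ref{lem:basic}(a), this is a function of the tuple $\mu(B)$. For a set $C$ of atoms, let $T_C(\mu)$ be the maximum of $\tau_B(\mu)$ over $B\in C\cap S$, or $0$ if there is no such $B$.

If $C$ is a free piece of $K$, let $T^*_C(\mu)$ be the minimum of $T_C$ over the matches that have the same tuples as $\mu$ outside $C$. By Lemma \ref{lem:basic}(a,b), it depends only on the values of $\mu$ on $Z(K)$.

We define a starting time $s_K(\mu)$. If $K$ is the lowest class of its chain, then $s_K:=0$. Otherwise, choose a maximal class of $K^-$ that is above or equal to the predecessor of $K$ in its chain, and an atom $p_K$ in that class. Put $s_K:=T^*_C$ if $p_K$ lies in a free piece $C$ of $K$, and $s_K:=\tau_{p_K}$ if it does not. In all cases $s_K\le T_{K^-}$. Finally, put
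\begin{equation}\label{eq:tau}
\tau_K(\mu):=\min_\nu\ \max\{T_{K^-}(\nu),\ s_K(\nu)+\ell_K(\nu)/w_K\},
\end{equation}
where $\nu$ ranges over the matches that agree with $\mu$ on $Z(K)$. There are polynomially many matches, so these numbers can be computed in polynomial time.

\smallskip\noindent{\em (B) Intervals.}
Fix $K$ and a value $z$ of $Z(K)$, with deadline $\tau=\tau_K$. Delete the tuples of atoms in $K$ that determine another value of $Z(K)$. Also delete the tuples of atoms $B\in K^-$ with $\tau_B\ge\tau$. By (\ref{eq:tau}), each remaining match has $\ell_K\ge w_K(\tau-s_K)>0$. On these matches $s_K$ is constant or a function of the tuple at $p_K$.

Apply the $w_K$-coverability of $K$ with demands $\tau-s_K$, placed on $p_K$, or on $p$ if $p_K$ is undefined. Reflect the intervals by $u\mapsto\tau-u$. For each remaining match, the intervals at $K$ now cover $[s_K,\tau]$. A tuple determines its $z$, so it receives only one interval.

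We claim that, for every match $\mu$, the intervals at $R(K)$ cover $(0,\tau_K(\mu)]$. By induction, those at $K^-$ cover $(0,T_{K^-}(\mu)]$. If $T_{K^-}(\mu)<\tau_K(\mu)$, then $\mu$ survived the deletions, and the intervals at $K$ cover the rest. Hence the intervals of $\mu$ cover $(0,T_S(\mu)]$. It remains to prove $T_S(\mu)\ge\sigma(\mu(p))$.

\smallskip\noindent{\em (C) Finding a short match.}
Call a match {\em settled} at $K$ if it attains the minimum in (\ref{eq:tau}) and has $T_C=T_C^*$ for all free pieces $C$ of $K$. To settle a match at $K$, copy a minimizer of (\ref{eq:tau}) onto the pieces of $K$, and then minimize $T_C$ on each free piece. The second step does not increase the maximum in (\ref{eq:tau}). The operation preserves the values on $Z(K)$. By Lemma \ref{lem:order}(a), it also preserves the tuples at $p$ and at $S\smallsetminus R(K)$. Afterwards $T_{R(K)}=\tau_K$, so $T_S$ has not increased.

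Starting from $\mu$, settle all classes, higher ones first. We check that a match settled at $K$ stays so when a later class $K'$ is processed. Since $K\not\preceq K'$, the tuples at $K$ are unchanged. So are $\ell_K$, $\tau_K$, and $T_C^*$ for the free pieces $C$ of $K$. Three things remain to be checked.
\begin{itemize}
\item {\em Each free piece $C$ of $K$ keeps $T_C=T_C^*$.} If $C$ avoids $R(K')$, then $T_C$ is unchanged. If $C$ meets $K'$, the changed atoms of $S$ have deadlines at most the unchanged $\tau_{K'}$, so $T_C$ does not increase. Otherwise $C$ is a free piece of $K'$, by Lemma \ref{lem:order}(c), and $T_C$ has just been minimized.
\item {\em The inequality $T_{K^-}\le\tau_K$ persists.} If $K'\prec K$, the changed atoms have deadlines at most $\tau_{K'}\le\tau_K$. If the two classes are incomparable, the pieces of $K$ avoid $K'$. By Lemma \ref{lem:order}(c), only free ones meet $R(K')$, and the previous item applies.
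\item {\em The value $s_K$ is unchanged.} We may assume that $p_K$ lies in a piece of $K$ that is not free, and that $p_K\in R(K')$. By Lemma \ref{lem:order}(c), $K'\prec K$. The class of $p_K$ is maximal in $K^-$, so it is $K'$, and $\tau_{K'}$ is unchanged.
\end{itemize}

The final match $\mu^*$ is settled at every class. If $P$ is the predecessor of $K$ in its chain, then $\tau_P\le\tau_{p_K}\le s_K$ at $\mu^*$. Therefore $\ell_K\le w_K(\tau_K-\tau_P)$. For the lowest class of a chain, $\ell_K\le w_K\tau_K$. Summing along each chain gives
\[
c\,\sigma(\mu(p))\le\ell_S(\mu^*)\le c\,T_S(\mu^*)\le c\,T_S(\mu),
\]
as required.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:alg}}
Let $d(S)$ be $a$ minus the number of join variables in $Z(S)$, and put $\Gamma:=4(1+\lfloor\log_2r\rfloor)$. If $d(S)=0$, the atoms of $S$ are isolated in $G_{Z(S)}$. The classes are then singletons and form one chain, so $S$ is $1$-coverable.

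We show by induction on $d\ge1$ that every $S$ with $d(S)\le d$ is both $\alpha^d$-coverable and $2r(S)\Gamma^{d-1}$-coverable. By Lemma \ref{lem:order}(b), each class $K$ is a singleton or has $d(K)\le d-1$. We use Proposition \ref{prop:chains} together with Dilworth's theorem, by which a finite poset whose antichains have at most $h$ elements is a union of $h$ chains.

By Lemma \ref{lem:order}(d), at most $\min\{\alpha,2r(S)\}$ chains suffice. This gives the first bound, and also the second when $d=1$.

For $d\ge2$ and $0\le j\le\lfloor\log_2r(S)\rfloor$, consider the classes with
\[
2^{-j-1}r(S)<r(K)\le2^{-j}r(S).
\]
Every class is in one of these groups. An antichain in group $j$ has fewer than $2^{j+2}$ members. Its classes are $w_j$-coverable, for $w_j=2\cdot2^{-j}r(S)\Gamma^{d-2}$. So each group needs total weight at most $4\cdot2r(S)\Gamma^{d-2}$. There are at most $\Gamma/4$ groups, which completes the induction.

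Now let $S$ be the set of all active atoms, and let $c\le c(\ic)$ be the smaller of the two bounds for $d=a$. Use an optimal solution $x$ of the linear relaxation as lengths, with demand $1/c$ on the dummy atom. For every $u\in(0,1/c]$, the set $\{t\mid u\in J_t\}$ is a cover. For uniform $u$, its expected cost is at most $c\sum_t\kappa(t)x_t$. The endpoints of the $J_t$ cut $(0,1/c]$ into polynomially many segments. Try one point of each segment, and apply Proposition \ref{prop:cover} to the cheapest cover.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:sets}}
Give each atom of each denial its own copy of its relation. Compute a cover for each denial with Theorem \ref{thm:alg}.

An optimal fix $D'$ of $D$ induces fixes of the copies, hence covers. The cost of a tuple in one of these covers is at most the squared change of a value that its atom compares. Each value is charged at most $\occ(\IC)$ times. So our covers have total cost at most $\occ(\IC)\cdot\max_{\ic}c(\ic)\cdot\Delta(D,D')$.

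Each selected tuple requests one change of one value. By locality, all requests for a value have the same direction, and a move in that direction never makes a false comparison true. Apply the largest request for each value. This destroys all matches and creates none. The distance is at most the total cost of the covers.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:exact}}
Hardness follows from Theorem \ref{thm:hard}, since $r\ge\val(T)$. For the algorithm, let $v$ be a node with leaf set $S$. We show the following by induction. For any instance and lengths with $\ell_S\ge1$ on all matches, we can compute a cover that uses only tuples of $S$ and costs at most $\val(v)\sum\kappa(t)x_t$, where the sum is over the tuples of $S$. For a leaf, take all its tuples that occur in matches.

Let the children of $v$ have leaf sets $S_j$ and values $g_j$, and put $g=\val(v)$. There are random variables $\theta_j$, uniform on $[0,g_j/g]$, with $\sum_j\theta_j\le1$. If $g$ equals some $g_j$, say $g_1$, take $\theta_1=U$ and $\theta_j=(1-U)g_j/g$ for $j>1$, with $U$ uniform on $[0,1]$. Otherwise the $g_j$ satisfy the polygon inequality, so there are vectors $e_j\in\mathbb R^3$ with lengths $g_j$ and sum zero. Take $\theta_j=(g_j+\langle e_j,\xi\rangle)/(2g)$ for a uniform unit vector $\xi$. Each $\theta_j$ is uniform, by Archimedes' theorem on the sphere.

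For a value $z$ of $Z(S_j)$, let $d_j(z)$ be the minimum of $\ell_{S_j}$ over the matches with that value. By Lemma \ref{lem:basic}(d), no component of $G_{Z(S_j)}$ contains both a leaf in $S_j$ and a leaf outside it. So a match can be modified to attain this minimum for each $j$ in turn, without affecting the other leaves. Hence $\sum_jd_j(z_j)\ge1$ for the values $z_j$ of any match, and $d_j(z_j)\ge\theta_j$ for some $j$.

Whenever $d_j(z)\ge\theta_j>0$, apply the induction hypothesis to child $j$. For this, keep only those tuples of $S_j$ that determine $z$, and use the lengths $x/d_j(z)$. Almost surely, the union of the results is a cover. The pair $(j,z)$ is used with probability at most $d_j(z)g/g_j$. It costs at most $g_j/d_j(z)$ times the sum of $\kappa(t)x_t$ over its own tuples. This gives the bound in expectation.

Only the positions of the $\theta_j$ among the numbers $d_j(z)$ matter. So we can list the polynomially many possible outcomes and return the cheapest one that is a cover.
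\end{pf}

For Proposition \ref{prop:complex} we first construct hypergraphs. Let $H$ be a $k$-partite $k$-uniform hypergraph with parts $V_1,\ldots,V_k$ and positive vertex weights $w$. Define $\opt(H)$ and $\opt(H;\bar g)$ as for complexes, using vertex covers. We call $H$ {\em $s$-blocked} if its hyperedges are divided into blocks $b$ so that:
\begin{itemize}
\item the hyperedges of $b$ lie in $V_1^b\times\cdots\times V_k^b$, where $V_j^b\subseteq V_j$ and $1\le|V_j^b|\le s$;
\item for each $j<k$, the sets $V_j^b$ partition $V_j$.
\end{itemize}
Thus only vertices of $V_k$ are shared between blocks.

\begin{lemmaA}\label{lem:blocked}
Proposition \ref{prop:complex} holds with $s$-blocked hypergraphs of total weight $k(g+1)$ in place of $k$-complexes, where $s$ depends only on $\bar g$, $\varepsilon$ and $L$.
\end{lemmaA}

\begin{pf}{Proof}
We choose a large integer $n$, then a large integer $h$, then a small $\zeta$. Put $\delta=1/n$, $b_j=g_j/g<1$ and $p_{j,l}=lb_j/n$. Notice that $\sum_jb_j=2$. Let $\beta_p$ be the distribution of a subset of $[L]$ that contains each label independently with probability $p$. Put
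\[
\omega_j:=g\,\beta_{p_{j,1}}+\frac1n\sum_{l=1}^n\beta_{p_{j,l}}.
\]

{\em Construction.} Sample a block $b=(u;e_1,\ldots,e_h)$ by taking the left end $u$ of a random edge, and then $h$ independent random edges at $u$. For $j<k$ and $S\subseteq[L]$, the part $V_j$ has a vertex $(b,j,S)$ of weight $\Pr[b]\,\omega_j(S)$. For each right vertex $v$, the part $V_k$ has a vertex $(v,S)$ of weight $\Pr[v]\,\omega_k(S)$, where $\Pr[v]$ is the fraction of edges at $v$. Whenever $e=(u,v)$ occurs in $b$ and $S_1\cup\cdots\cup S_k=[L]$, block $b$ has the hyperedge
\[
\big((b,1,S_1),\ldots,(b,k-1,S_{k-1}),(v,\pi_e(S_k))\big).
\]
This hypergraph is $h2^L$-blocked.

{\em Part (a).} Given a good labelling $\lambda$, take the vertices $(b,j,S)$ with $\lambda(u)\in S$ and the vertices $(v,S)$ with $\lambda(v)\in S$. Add all of $V_1^b$ if $b$ contains a violated edge. This is a cover of weight at most $1+(2g+1)/n+h\zeta(g+1)$.

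{\em Part (b).} Take an optimal cover for the multiplied weights. Let ${\cal A}_{b,j}$ and ${\cal A}_v$ be the families of sets whose vertices are not in it. Enlarging the sets in a hyperedge gives a hyperedge, so these families are closed under subsets. The {\em level} of a family $\cal A$ in part $j$ is the largest $l\in[n]$ with $\beta_{p_{j,l}}({\cal A})\ge\delta$, or $0$ if there is none.

We use Friedgut's theorem \cite{Fri}, in its biased form \cite{DS,KR}. It says that a family of total influence at most $I$ under $\beta_p$ is within $\beta_p$-measure $\gamma$ of a family that depends on at most $t$ coordinates. Here $t$ depends only on $I$, $\gamma$, and a compact subinterval of $(0,1)$ containing $p$.

Suppose that ${\cal A}_{b,j}$ has level $l\ge1$. By the Margulis--Russo formula, its total influence is $-\frac{d}{dp}\beta_p({\cal A}_{b,j})$. This is at most $2n/b_j$ for some $p\in[p_{j,l-1/2},p_{j,l}]$. Apply the theorem at this $p$ with $\gamma=\delta^2/(4k)$, obtaining a set $J$ of at most $t$ labels, with $t$ independent of $h$, $\zeta$ and $L$. The approximating family has measure at least $\delta/2$. So, for some fixed value of $S\cap J$, the conditional probability of $S\notin{\cal A}_{b,j}$ is at most $\delta/(2k)$. By closure under subsets,
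\begin{equation}\label{eq:boost}
\Pr_{S\sim\beta_q}[S\smallsetminus J\notin{\cal A}_{b,j}]\le\delta/(2k)\quad\mbox{for all }q\le p_{j,l-1/2}.
\end{equation}
Let $J_b$ be the union of these sets over $j<k$, so that $|J_b|\le kt$.

If ${\cal A}_v$ has level $l\ge1$, expand its indicator in the orthonormal Fourier basis of $\beta_{p_{k,l}}$. Let $Q_v$ be the union of the sets of size at most $kt$ whose coefficient has absolute value at least $\xi:=(\delta/2)(1+p_{k,1}^{-1/2})^{-kt}$. For level $0$, put $Q_v=\emptyset$. By Parseval's identity, $|Q_v|\le t':=kt/\xi^2$. Conditioning on $J\subseteq S$ changes the measure by the sum of the coefficients of the non-empty $J'\subseteq J$, each multiplied by at most $p_{k,1}^{-|J'|/2}$. So, for $l\ge1$,
\begin{equation}\label{eq:list}
\Pr_{S\sim\beta_{p_{k,l}}}[S\cup J\in{\cal A}_v]>\delta/2\quad\mbox{if }|J|\le kt\mbox{ and }J\cap Q_v=\emptyset.
\end{equation}

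Call an edge $e=(u,v)$ of $b$ {\em exceptional} if $\pi_e^{-1}(Q_v)$ meets $J_b$. For two independent edges at $u$, the sets $\pi_e^{-1}(Q_v)$ intersect with probability at most $t'^2\zeta$, on average over $u$. Otherwise we would exceed value $\zeta$ by labelling each $v$ at random from $Q_v$, and each $u$ at random from the set of a random edge at $u$. If the $h$ sets of a block are pairwise disjoint, at most $kt$ of its edges are exceptional. So a random edge of a random block is exceptional with probability at most $kt/h+h^2t'^2\zeta$, which we make at most $\delta$.

Fix an edge $e=(u,v)$ of $b$ that is not exceptional. Let $l_1,\ldots,l_k$ be the levels of ${\cal A}_{b,1},\ldots,{\cal A}_{b,k-1},{\cal A}_v$. We claim that, if all are positive, then $\sum_jp_{j,l_j}\le1+1/n$. If not, we can choose probabilities $q_j$ with sum $1$, such that $q_k=p_{k,l_k}$ and $q_j\le p_{j,l_j-1/2}$ for $j<k$. Partition $[L]$ at random into $S_1,\ldots,S_k$ with these probabilities. By (\ref{eq:boost}) and (\ref{eq:list}), with positive probability $S_j\smallsetminus J_b\in{\cal A}_{b,j}$ for all $j<k$ and $\pi_e(S_k\cup J_b)\in{\cal A}_v$. This is an uncovered hyperedge, a contradiction.

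The weight of the cover is the average, over $(b,e)$, of $\sum_jg_j\omega_j(\overline{{\cal A}_j})$, where $\overline{{\cal A}_j}$ is the complement of the $j$-th of these families. If some level is $0$, this sum is at least $(1-\delta)g$. Otherwise, for non-exceptional $e$, it is at least
\[
(1-\delta)\sum_jg_j(1-l_j/n)=(1-\delta)g\Big(2-\sum_jp_{j,l_j}\Big)\ge(1-\delta)^2g.
\]
Hence $\opt(H;\bar g)\ge(1-\delta)^3g$.
\end{pf}

The next lemma is a standard boosting argument \cite{TTV}.

\begin{lemmaA}\label{lem:model}
For each $\eta>0$ there are $q$ and a Lipschitz map $\Psi:[-1,1]^q\to[0,1]$ with the following property. Let $f$ be a $[0,1]$-valued function on a finite probability space, and let $\cal T$ be a family of $[-1,1]$-valued {\em tests}. Then there are $T_1,\ldots,T_q\in\pm{\cal T}\cup\{0\}$ such that $W=\Psi(T_1,\ldots,T_q)$ satisfies $|\E(f-W)T|\le\eta$ for all $T\in\cal T$.
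\end{lemmaA}

\begin{pf}{Proof}
Start with $W=0$. While $\E(f-W)T>\eta$ for some $T\in\pm\cal T$, replace $W$ by $W+\eta T$ truncated to $[0,1]$. Each step lowers $\E(f-W)^2$ by more than $\eta^2$, so there are at most $q=\lceil\eta^{-2}\rceil$ steps. Pad with zero tests.
\end{pf}

\begin{lemmaA}\label{lem:lift}
Fix $k\ge3$, $s$ and $\varepsilon>0$. An $s$-blocked hypergraph $H$ can be mapped in polynomial time to a $k$-complex $\cal K$ such that, for all positive multipliers $\bar g$,
\[
\opt(H;\bar g)-\varepsilon\textstyle\sum_jg_jw(V_j)\ \le\ \opt({\cal K};\bar g)\ \le\ \opt(H;\bar g).
\]
\end{lemmaA}

\begin{pf}{Proof}
Each face of type $j$ will be labelled by a vertex of $V_j$ and get a fixed share of its weight. Nothing else in the construction depends on the weights. So it is enough to treat multipliers equal to $1$, with arbitrary $w$. We obtain $O(\varepsilon)$ in place of $\varepsilon$.

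Put $d=k-1\ge2$. The vertices in $V_1^b,\ldots,V_d^b$ are {\em private} to $b$, and $w_b$ is their total weight. On a product of $d$ sets, a {\em cylinder product} is a function $\prod_{j\le d}h_j$, where $|h_j|\le1$ and $h_j$ does not depend on coordinate $j$. For $\omega\in\{0,1\}^d$, let $x^\omega$ take coordinate $j$ from $x$ if $\omega_j=0$, and from $x'$ otherwise. The box norm is given by $\|f\|^{2^d}=\E_{x,x'}\prod_\omega f(x^\omega)$. By $d$ applications of the Cauchy--Schwarz inequality, $|\E f\prod_jh_j|\le\|f\|$ for every cylinder product.

\smallskip\noindent{\em (A) Penalties.}
For $\sigma\in[0,1]^{V_k}$, put
\[
\psi_b(\sigma):=\min_F\Big[\sum_{y}w(y)(1-F_y)+\sum_{e\in b}w(e_1)\,\sigma_{e_k}\prod_{j\le d}F_{e_j}\Big],
\]
where $y$ ranges over the private vertices of $b$ and $F_y\in[0,1]$. Then $\psi_b\le w_b$, and
\begin{equation}\label{eq:pen}
\sum_{v\in V_k}w(v)(1-\sigma_v)+\sum_b\psi_b(\sigma)\ \ge\ \opt(H).
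\end{equation}
To see this, select the vertices independently with probabilities $1-F_y$ and $1-\sigma_v$, and add $e_1$ for every hyperedge $e$ that is still uncovered.

\smallskip\noindent{\em (B) Patterns.}
A {\em pattern} $P$ for $b$ consists of maps $Y_j:[M]^d\to V_j^b$ for $j\le k$, where $Y_j$ does not depend on coordinate $j$ if $j\le d$. For $y\in V_j^b$, let $\chi_y$ be $|V_j^b|$ times the indicator of $Y_j=y$. Given functions $u_v:[M]^d\to[0,1]$ for $v\in V_k^b$, put
\[
\Theta_P(u):=\min_{f_1,\ldots,f_d}\E\Big[\sum_{j\le d}\sum_{y\in V_j^b}w(y)\chi_y(1-f_j)+\sum_{e\in b}w(e_1)\,\chi_{e_k}u_{e_k}\prod_{j\le d}\chi_{e_j}f_j\Big].
\]
The expectation is over $i\in[M]^d$, and $f_j:[M]^d\to[0,1]$ does not depend on coordinate $j$. We claim that, for $M$ large in terms of $k,s,\varepsilon$, for every $u$, and for uniformly random $P$,
\begin{equation}\label{eq:pattern}
\E_P\,\Theta_P(u)\ \ge\ \E_i\,\psi_b(u(i))-\varepsilon w_b.
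\end{equation}

For $j\le d$, take as tests on the points $i_{-j}$ the constant $1$ and all functions obtained by fixing $i_j$ in $u_v\prod_{l\ne j}h_l$, with the $h_l$ as in a cylinder product. A product of boundedly many tests is a product of boundedly many slices of $u$ and one function $\prod_{l\ne j}h_l$. Its correlation with $\chi_y-1$, for $y\in V_j^b$, is extremal when the $h_l$ take values $\pm1$. There are $M^{O(1)}2^{O(M^{d-2})}$ such products, and $Y_j$ has $M^{d-1}$ independent values. By Hoeffding's inequality, all these correlations are $o(1)$ with probability $1-o(1)$, uniformly in $u$, as $M\to\infty$. Likewise, since $Y_k$ has $M^d$ independent values, with probability $1-o(1)$ each $(\chi_v-1)u_v$ has correlation $o(1)$ with all cylinder products.

Fix a pattern with these properties, functions $f_j$, and a small $\delta>0$ independent of $M$. Apply Lemma A.\ref{lem:model}, with accuracy $\delta$, to $f_j$ under the measure proportional to $\chi_y$. Call the resulting function $F_y$. Approximating $\Psi$ within $\delta$ by a polynomial gives $|\E(\chi_y-1)F_yT|\le s\delta+o(1)$ for every test $T$. Hence
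\[
|\E(\chi_yf_j-F_y)T|\le2s\delta+o(1).
\]
In the term of each hyperedge $e$, first drop $\chi_{e_k}$. Then replace each $\chi_{e_j}f_j$ by $F_{e_j}$ in turn. For fixed $i_j$, the other factors form $s^d$ times a test, so each replacement has error $O(\delta)+o(1)$. Using the test $1$, also replace $\chi_y(1-f_j)$ by $1-F_y$. The resulting expression is at least $\E_i\psi_b(u(i))$. For the remaining patterns use $\Theta_P\ge0$ and $\psi_b\le w_b$. This proves (\ref{eq:pattern}).

\smallskip\noindent{\em (C) The complex.}
Embed $V_k\cup\{\bot\}$ in a vector space $\Sigma$ over $\mathbb F_2$ with $N\le2(|V_k|+1)$ elements. Let $n=N^C$, for a large constant $C$. Let $\cal H$ be an $M^d$-wise independent family of maps $[n]^d\to\Sigma$ of polynomial size. For example, take the polynomials of degree less than $M^d$ over the field with $n^d$ elements, followed by a linear map onto $\Sigma$.

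For $j\le d$, put $X_j:=[n]\times\cal H$, and call the first component of an element its {\em index}. Put $X:=X_1\times\cdots\times X_d$, and define
\[
\Lambda\big((z_1,\phi_1),\ldots,(z_d,\phi_d)\big):=\sum_{j\le d}\phi_j(z_1,\ldots,z_d)\ \in\Sigma.
\]
A {\em placement} $\varphi$ consists of maps $\varphi_j:[M]\to X_j$, each with $M$ distinct indices. It sends $i\in[M]^d$ to a point $\varphi(i)\in X$. A uniformly random placement has the following property.
\begin{quote}
$(*)$ For any $I_1,\ldots,I_d\subseteq[M]$, given the restrictions $\varphi_j|_{I_j}$, the values $\Lambda(\varphi(i))$ with $i\notin\prod_jI_j$ are independent and uniform.
\end{quote}
Indeed, fix all indices. Each such value contains a summand from an unconditioned member of $\cal H$, and distinct points $i$ use distinct arguments.

For a pattern $P$ of $b$, put $P^*(i)=Y_k(i)$ if $(Y_1(i),\ldots,Y_k(i))$ is a hyperedge of $b$, and $P^*(i)=\bot$ otherwise. Let $X_k$ consist of the triples $(b,P,\varphi)$ with $\Lambda\circ\varphi=P^*$, and let $n_b$ be the number of triples of block $b$. By $(*)$, all patterns have the same number of placements. The faces are as follows.
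\begin{itemize}
\item Each $x\in X$ with $v=\Lambda(x)\in V_k$ is a face of type $k$. Its label is $v$ and its weight is $w(v)N/|X|$.
\item For $j\le d$, a triple $(b,P,\varphi)$ together with a tuple $\varphi(i)_{-j}$ is a face of type $j$. Its label is $y=Y_j(i)$ and its weight is $w(y)|V_j^b|/(M^{d-1}n_b)$.
\end{itemize}
The complex has polynomial size. The faces with a given label have total weight equal to the weight of that vertex.

As $d\ge2$, a simplex containing $(b,P,\varphi)$ has its other coordinates equal to some $\varphi(i)$, and $P^*(i)\ne\bot$. So its labels form a hyperedge. Taking all faces labelled by a vertex cover shows that $\opt({\cal K})\le\opt(H)$.

\smallskip\noindent{\em (D) Decoding a cover.}
Choose $M$ large and $\eta$ small, so that (\ref{eq:pattern}) holds and $s^{2k}(\eta+d/M)^{1/2^d}\le\varepsilon$. The constant $C$ is chosen last.

Fix a cover of $\cal K$. Let $f:X\to\{0,1\}$ indicate the faces of type $k$ outside it. For $v\in\Sigma$, let $\rho_v$ be $N$ times the indicator of $\Lambda=v$. For $v\in V_k$, use as tests the constant $1$ and the functions
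\[
D_vh(x):=\E_{x'}\prod_{\omega\ne0}(\rho_vh)(x^\omega),\qquad h:X\to[-1,1],
\]
where each index of $x'$ differs from the corresponding index of $x$. By $(*)$, $|D_vh|\le1$. Apply Lemma A.\ref{lem:model} to $f$ under the density $\rho_v$, and call the result $W_v$. With $h_v=f-W_v$, we have $|\E\rho_vh_v|\le\eta$ and $\E\rho_vh_vD_vh_v\le\eta$.

Fix $b$ and $P$, and let $\varphi$ be uniform subject to $\Lambda\circ\varphi=P^*$. Put $a_v(i)=h_v(\varphi(i))$ if $P^*(i)=v$, and $a_v(i)=0$ otherwise. Expand $\E_\varphi\|a_v\|^{2^d}$ over pairs $i,i'$. Pairs that share a coordinate contribute at most $d/M$ in total. By $(*)$, the term of any other pair is either $0$ or $\E\rho_vh_vD_vh_v$. Therefore $\E_\varphi\|a_v\|\le\varepsilon s^{-2k}$.

Let $f_j(i)$ indicate that the face of type $j$ given by $(b,P,\varphi)$ and $i$ is outside the cover. For each $e\in b$, the function $\chi_{e_k}(f\circ\varphi)\prod_{j\le d}\chi_{e_j}f_j$ vanishes, since every simplex is covered. Replacing $f$ by $W_{e_k}$ changes its mean by at most $s^k\|a_{e_k}\|$. Also, $\sum_{e\in b}w(e_1)\le s^dw_b$. So the faces of the cover that contain a triple of $b$ have weight at least
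\begin{equation}\label{eq:block}
\E_P\,\E_\varphi[\Theta_P(W\circ\varphi)\mid\Lambda\circ\varphi=P^*]-\varepsilon w_b.
\end{equation}

\smallskip\noindent{\em (E) Removing the conditioning.}
We show that the inner expectation in (\ref{eq:block}) changes by $O(\varepsilon)w_b$ if all values $\varphi_j(l)$ are instead independent and uniform.

The quantity $\Theta_P(W\circ\varphi)/w_b$ is a function of boundedly many test values $T(\varphi(i))$. It is bounded and Lipschitz, with constants that depend only on $k,s,M,\eta$. Such functions form a compact family. So it is within $\varepsilon$ of a polynomial with bounded degree and coefficients, and it suffices to treat a monomial $\prod_iS_i(\varphi(i))$, where each $S_i$ is a product of boundedly many tests.

By fixing $x'$ in its definition, each test is a linear combination of cylinder products whose absolute coefficients sum to at most $2^dN^{2^d}$. Cylinder products are closed under multiplication. So the same holds for $S_i$, with a bound $N^{O(1)}$ whose exponent does not depend on $C$.

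By $(*)$, the conditional expectation of the monomial equals the expectation of $\prod_i(\rho_{P^*(i)}S_i)(\varphi(i))$ over all placements. Allowing repeated indices changes this by $O(N^{M^d}/n)$. Again by $(*)$, $\|\rho_v-1\|\le N(d/n)^{1/2^d}$ for all $v\in\Sigma$, because only pairs $x,x'$ with a common index contribute to the box norm.

Now replace the factors $\rho_{P^*(i)}$ by $1$, one at a time. When everything except the coordinates of $\varphi(i)$ is fixed, the factors at the other points form $N^{M^d}$ times a cylinder product in $\varphi(i)$. So the total error is $N^{O(1)}n^{-1/2^d}$, which is as small as we wish for large $C$. The same argument for a single point gives $\E\rho_vW_v=\E W_v+O(\varepsilon)$.

By (\ref{eq:pattern}), the quantity (\ref{eq:block}) is therefore at least $\E_x\psi_b(W(x))-O(\varepsilon)w_b$, with $x$ uniform in $X$. The faces of type $k$ in the cover have weight
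\[
\sum_{v\in V_k}w(v)(1-\E\rho_vf)\ \ge\ \sum_{v\in V_k}w(v)(1-\E_xW_v(x))-O(\varepsilon)w(V_k).
\]
Add these bounds and apply (\ref{eq:pen}) with $\sigma=W(x)$, for each $x$. The cover has weight at least $\opt(H)-O(\varepsilon)\sum_jw(V_j)$.
\end{pf}

\begin{pf}{Proof of Proposition \ref{prop:complex}}
The hypothesis $g_j<g$ forces $k\ge3$. Compose Lemmas A.\ref{lem:blocked} and A.\ref{lem:lift}, with sufficiently small errors.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:hard}}
Take a nest $T$ of value $r$. If a node has the same value as one of its children, replace its subtree by the subtree of that child. The result is a nest of the same value. So we may assume that each inner node $v$ has a value larger than the values $\bar g_v$ of its children. Then $\val(v)$ is half their sum, and $v$ has at least three children.

Fix $\varepsilon>0$, and take $\zeta$ small enough for all inner nodes. From one unique game, construct for each inner node $v$ the complex ${\cal K}_v$ of Proposition \ref{prop:complex}, with multipliers $\bar g_v$. A {\em global simplex} $z=(z_{v,j})$ consists of one simplex $z_v$ of each ${\cal K}_v$.

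\smallskip\noindent{\em (A) The instance.}
For child $j$ of $v$, pick a leaf $A$ below that child. Let $C_{v,j}$ be the component of $G_A$ that contains the leaves below the other children of $v$. It contains at least two leaves, and no other leaves of $T$. Let $U_{v,j}$ be the set of rigid variables of $C_{v,j}$ outside $\cl(A)$. An atom has a variable in $U_{v,j}$ iff it belongs to $C_{v,j}$.

A global simplex $z$ assigns to each rigid variable $y$ an injective code of the list $(z_{v,j}\mid y\in U_{v,j})$. The comparisons on $y$ have one direction, so the codes can be chosen to satisfy them. For every global simplex and every atom, put the resulting tuple in $D$. Its fixable values, defined below, depend only on its rigid values and satisfy all comparisons.

The keys hold. Indeed, $\cl(A)$ is closed, so an atom with a variable in $U_{v,j}$ has a key variable in $U_{v,j}$. Thus the key values of a tuple determine every coordinate used in it.

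The tuple of a leaf $B$ encodes exactly one face of ${\cal K}_v$ for each proper ancestor $v$ of $B$. The type of that face is the child of $v$ that leads to $B$. Give the tuple the weight $w$ equal to the product of the weights of these faces. Place each of its compared values at distance $\lceil Q\sqrt w\,\rceil$ from the nearest integer that falsifies a comparison. For an integer $Q$ with polynomially many bits, all these costs lie between $Q^2w$ and $(1+\varepsilon)Q^2w$. Give each tuple of any other active atom a cost larger than the total cost of the leaf tuples, so that no optimal cover uses it.

\smallskip\noindent{\em (B) Matches.}
Every global simplex gives a match. Conversely, take any match. Each of its tuples comes from some global simplex. Since $C_{v,j}$ is connected through variables of $U_{v,j}$, all its atoms carry the same value $z_{v,j}$. For each child $j$ of $v$, the tuple of a leaf below that child shows that $(z_v)_{-j}$ is a face of type $j$. So the $z_v$ form a global simplex, which gives the same leaf tuples as the match.

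\smallskip\noindent{\em (C) The optimum.}
Let $o(v)=1$ for a leaf. For an inner node with children $v_1,\ldots,v_k$, let
\[
o(v):=\opt\big({\cal K}_v;(o(v_1),\ldots,o(v_k))\big).
\]
Then $o(v)$ is the minimum weight of leaf tuples that meet all global simplices, in the construction restricted to the subtree of $v$. Indeed, choices in different subtrees can be combined freely. So a set of tuples meets all global simplices iff each simplex of ${\cal K}_v$ has a face, say of type $j$, such that the chosen tuples containing this face meet all global simplices of the subtree of $v_j$. By induction, achieving this for one face costs its weight times $o(v_j)$. Different faces use different tuples.

Let $h$ be the height of $T$. By induction and Proposition \ref{prop:complex}, the root has $o\le(1+\varepsilon)^h$ if the game has value at least $1-\zeta$. It has $o\ge(1-\varepsilon)^hr$ if the game has value at most $\zeta$. By Proposition \ref{prop:cover}, the minimum distance is at most $(1+\varepsilon)^{h+1}Q^2$ in the first case, and at least $(1-\varepsilon)^hrQ^2$ in the second. Since $\varepsilon$ is arbitrary, the theorem follows.
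\end{pf}

\end{document}
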